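\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\sym}{\mathbf{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\xset}{\mathcal{X}_\star}
\newcommand{\xs}{x_\star}
\newcommand{\ys}{y_\star}
\newcommand{\sls}{s_\star}
\newcommand{\proj}[1]{\mathcal{P}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\optgap}{\epsilon_{\mathrm{opt}}}
\DeclareMathOperator{\dist}{\mathbf{dist}}
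\DeclareMathOperator{\tr}{\mathbf{tr}}
\DeclareMathOperator{\intr}{\mathbf{int}}

\title{A Direct Approach to Error Bounds of Conic Programs
under Strict Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Ding and Udell
for conic programs under dual strict complementarity. From an arbitrary
point we write down an optimal solution by one formula, a convex combination
in the style of Robinson, and read off its distance to that point. The
argument needs no linear regularity theorem and no separate treatment of
unique solutions, and all its constants are explicit. We also derive the
bounds for linear programming (LP), second order cone programming (SOCP),
and semidefinite programming (SDP), the last two with smaller constants.
\end{abstract}

\section{Introduction}

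Let $\A:\EE\to\FF$ be a linear map between finite dimensional Euclidean
spaces, let $\K\subset\EE$ be a closed convex cone, and let $b\in\FF$ and
$c\in\EE$. These data define the conic program
\begin{equation}\tag{$\mathcal{P}$}\label{P}
\begin{aligned}
&\text{minimize} && \ip{c}{x}\\
&\text{subject to} && \A x=b,\quad x\in\K,
\end{aligned}
\end{equation}
with optimal value $p_\star$ and solution set $\xset$.

A point $x\in\EE$ can fail to solve \eqref{P} in three ways. They are
measured by the residuals $\optgap(x):=\ip{c}{x}-p_\star$, $\A x-b$, and
$x_-:=x-x_+$, where $x_+$ is the point of $\K$ nearest to $x$. An
\emph{error bound} says that small residuals force $x$ to be near a solution:
\begin{equation}\tag{ERB}\label{ERB}
\dist(x,\xset)^p\le c_1|\optgap(x)|+c_2\norm{\A x-b}+c_3\norm{x_-}.
\end{equation}

\paragraph{Error bounds under strict complementarity.}
Bounds of this kind go back to Hoffman \cite{Hof52} for LP and Sturm
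\cite{Stu00} for SDP. The main theorem of Ding and Udell
\cite[Theorem~1]{DU20} is an inequality for general cones, valid under dual
strict complementarity, that leads to \eqref{ERB} for LP, SOCP, and SDP.
Their proof quotes a linear regularity theorem \cite{BBL99,Zha00}, applies it
in the span of a face of $\K$, and extends the result to $\EE$. A second
argument supplies the constants when the solution is unique.

\paragraph{Our contribution.}
We prove that theorem in full from the definitions. The proof consists of
formula \eqref{eq:w}, a check that it defines a solution, and the triangle
inequality. The constants depend explicitly on the radius $R$ of $\xset$, and
a unique solution is simply the case $R=0$. The device behind the formula,
moving toward an interior point to restore feasibility, is classical
\cite{GPR67,Rob75}. Our contribution is to arrange it so that one use gives
the whole theorem. We also shorten and sharpen the estimates that specialize
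the theorem to SOCP and SDP.

\paragraph{Paper organization.}
Section~\ref{sec:direct} states the assumptions and proves the theorem.
Section~\ref{sec:app} treats LP, SOCP, and SDP. Section~\ref{sec:disc}
compares the proof with earlier ones.

\paragraph{Notation.}
The norm $\norm{\cdot}$ is Euclidean, so it is the Frobenius norm for
matrices, and $\opnorm{\cdot}$ is the operator norm. The nearest point map of
a closed convex set $\mathcal{C}$ is $\proj{\mathcal{C}}$. The restriction of
$\A$ to a subspace $\V$ is $\A_\V$. For a linear map $\mathcal{B}$, the
numbers $\sigma_{\max}(\mathcal{B})$ and $\sigma_{\min}(\mathcal{B})$ are the
maximum and minimum of $\norm{\mathcal{B}x}$ over unit vectors $x$, and
$\sigma_{\min>0}(\mathcal{B})$ is its smallest positive singular value. A
minimum over the empty set is $+\infty$, and $1/\infty=0$.

\section{The direct approach}\label{sec:direct}

Section~\ref{sec:cond} recalls the two hypotheses of \cite{DU20} and extracts
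a radius from each. Section~\ref{sec:main} contains the main theorem and its
proof.

\subsection{Analytical conditions}\label{sec:cond}

With $\K^*:=\{s\mid\ip{s}{x}\ge0\text{ for all }x\in\K\}$, the dual of
\eqref{P} is
\begin{equation}\tag{$\mathcal{D}$}\label{D}
\text{maximize}\quad\ip{b}{y}\qquad\text{subject to}\quad c-\A^*y\in\K^*.
\end{equation}

\begin{definition}[Strong duality]
Strong duality holds if \eqref{P} and \eqref{D} both have solutions, their
optimal values agree, and $\xset$ is compact.
\end{definition}

\begin{definition}[Dual strict complementarity]
Let $\ys$ solve \eqref{D}, and let $\sls:=c-\A^*\ys$ be its slack. The
\emph{complementary face} and \emph{complementary space} are
\[
\F:=\{x\in\K\mid\ip{\sls}{x}=0\},\qquad \V:=\operatorname{span}\F.
\]
Dual strict complementarity holds if, for some such $\ys$, some
$\xs\in\xset$ lies in the relative interior of $\F$.
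\end{definition}

We assume both conditions and fix such a pair $(\xs,\ys)$. The set $\F$ is a
closed convex cone, so $\V$ is also its affine hull. Since
$p_\star=\ip{b}{\ys}$, every $x\in\EE$ satisfies
\begin{equation}\label{eq:sol}
\optgap(x)=\ip{\sls}{x}+\ip{\ys}{\A x-b},
\qquad\text{and hence}\qquad
\xset=\{x\in\F\mid\A x=b\}.
\end{equation}

\paragraph{Two radii.}
Compactness gives the outer radius $R:=\max_{w\in\xset}\norm{w-\xs}$. Dual
strict complementarity gives an inner radius $r>0$ such that $\F$ contains
the closed ball in $\V$ with center $\xs$ and radius $r$. Scaling this ball,
we get
\begin{equation}\label{eq:ball}
t\xs+h\in\F\qquad\text{whenever } t\ge0,\ h\in\V,\ \norm{h}\le rt.
\end{equation}

\subsection{From an arbitrary point to a solution}\label{sec:main}

Inequality \eqref{eq:DU} below, together with the final assertion, is
\cite[Theorem~1]{DU20}.

\begin{theorem}\label{thm:main}
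Assume strong duality and dual strict complementarity, and set
\[
\sigma:=\sigma_{\min>0}(\A_\V),\qquad
\gamma':=\frac Rr,\qquad
\gamma:=\frac{1+\gamma'}{\sigma},\qquad
\kappa:=1+\gamma\,\sigma_{\max}(\A).
\]
Then every $x\in\EE$ satisfies
\begin{align}
\dist(x,\xset)
&\le\kappa\norm{\proj{\V^\perp}(x)}+\gamma\norm{\A x-b}
   +\gamma'\dist(\proj{\V}(x),\F)\label{eq:main}\\
&\le\kappa\norm{\proj{\V^\perp}(x_+)}+\kappa\norm{\proj{\V^\perp}(x_-)}
   +\gamma\norm{\A x-b}\notag\\
&\qquad+\gamma'\norm{\proj{\V}(x_-)}+\gamma'\dist(\proj{\V}(x_+),\F).
   \label{eq:DU}
\end{align}
If $\xset$ is a singleton, these constants are $\gamma'=0$ and
$\gamma=1/\sigma_{\min}(\A_\V)$.
\end{theorem}

\begin{proof}
Let $v=\proj{\V}(x)$ and $z=\proj{\F}(v)$. The equation $\A u=\A v-b$ has the
solution $v-\xs$ in $\V$. Let $u$ be its least norm solution in $\V$, so that
\begin{equation}\label{eq:u}
\norm{u}\le\frac{\norm{\A v-b}}{\sigma}
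\le\frac{\norm{\A x-b}+\sigma_{\max}(\A)\norm{x-v}}{\sigma}.
\end{equation}
Define
\begin{equation}\label{eq:w}
w:=\frac{v-u+t\xs}{1+t},\qquad\text{where}\quad
t:=\frac{\norm{u}+\norm{v-z}}{r}.
\end{equation}
Then $\A w=b$, because $\A(v-u)=\A\xs=b$. Also $w\in\F$, because
$(1+t)w=z+[\,t\xs+(v-z-u)\,]$ and the bracket lies in $\F$ by
\eqref{eq:ball}. So $w\in\xset$ by \eqref{eq:sol}, and in particular
$\norm{w-\xs}\le R$. Since \eqref{eq:w} rearranges to $v-w=u+t(w-\xs)$,
\[
\norm{x-w}\le\norm{x-v}+\norm{u}+tR
=\norm{x-v}+(1+\gamma')\norm{u}+\gamma'\norm{v-z}.
\]
Inserting \eqref{eq:u} gives \eqref{eq:main}. The triangle inequality with
$x=x_++x_-$ gives \eqref{eq:DU}.

If $\xset$ is a singleton, then $R=\gamma'=0$, and \eqref{eq:main} at
$x=\xs+h$ reads $\norm{h}\le\norm{\A h}/\sigma$ for $h\in\V$. Thus $\A_\V$ is
injective and $\sigma=\sigma_{\min}(\A_\V)$.
\end{proof}

\begin{remark}[The constants]
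In \cite{DU20}, the constants are specified through Lemma~2 there, which
asserts that
$\dist(v,\xset)\le\gamma\norm{\A v-b}+\gamma'\dist(v,\F)$ for all $v\in\V$.
This is \eqref{eq:main} restricted to $\V$, so our constants qualify. Any
other nonnegative pair that qualifies also satisfies \eqref{eq:main} and
\eqref{eq:DU}. Indeed, for $v=\proj{\V}(x)$ we have
$\dist(x,\xset)\le\norm{x-v}+\dist(v,\xset)$, and $\norm{\A v-b}$ is bounded
as in \eqref{eq:u}.
\end{remark}

\begin{remark}[Unbounded solution sets]\label{rmk:unbounded}
Compactness was used only to bound $\norm{w-\xs}$. Since $u$ has least norm,
$(1+t)(w-\xs)=v-\xs-u$ is the orthogonal projection of $x-\xs$ onto the
nullspace of $\A_\V$. Hence $\norm{w-\xs}\le\norm{x-\xs}$. So
\eqref{eq:main} and \eqref{eq:DU} hold without compactness once $R$ is
replaced by $\norm{x-\xs}$.
\end{remark}

The value $\gamma'=R/r$ cannot be lowered in general.

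\begin{example}
Take $\K=\reals^2_+$, $c=0$, and the constraint $x_1+mx_2=1+m$ with $m\ge1$.
Then $\sls=0$, $\F=\K$, and $\xset$ is the segment from $(0,1+1/m)$ to
$(1+m,0)$. For $\xs=(1,1)$ we have $r=1$ and $R=\sqrt{1+m^2}$. The point
$x=(1+2m,-1)$ satisfies the linear constraint, has distance $1$ from $\F$,
and has distance $\sqrt{1+m^2}$ from $\xset$. So \eqref{eq:main} and
\eqref{eq:DU} are equalities at $x$.
\end{example}

\section{Application: error bounds}\label{sec:app}

To pass from Theorem~\ref{thm:main} to \eqref{ERB}, one must control the two
terms of \eqref{eq:DU} that involve $x_+$. The next lemma does so in the five
cases of \cite[Lemma~3]{DU20}.

\begin{lemma}\label{lem:f}
Let $x\in\K$ and $\epsilon=\ip{\sls}{x}$. In each case below,
$\proj{\V}(x)\in\F$ and $\norm{\proj{\V^\perp}(x)}\le f(\epsilon,x)$.
\begin{enumerate}
\item If $\sls=0$, then $f=0$.
\item If $\sls\in\intr(\K^*)$, then $f=c_\star\epsilon$, where
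$1/c_\star=\min\{\ip{\sls}{q}\mid q\in\K,\ \norm{q}=1\}>0$.
\end{enumerate}
In the remaining cases, $\sls$ is a nonzero boundary point of $\K^*$.
\begin{enumerate}
\setcounter{enumi}{2}
\item If $\K=\reals^n_+$, then $f=\epsilon/s_{\min>0}$, where $s_{\min>0}$ is
the least positive entry of $\sls$.
\item If $\K$ is the second order cone, then
$f=\sqrt{2\norm{x}\epsilon/\norm{\sls}}$.
\item If $\K$ is the positive semidefinite cone $\sym^n_+$, then
$f=\sqrt{2\opnorm{x}\epsilon/T}$, where $T$ is the least positive eigenvalue
of $\sls$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case 1, $x\in\K=\F\subset\V$. In case 2, $\K^*$ contains a closed ball of
some radius $\rho>0$ about $\sls$. Hence $\ip{\sls-\rho q}{q}\ge0$ for unit
vectors $q\in\K$, which gives $1/c_\star\ge\rho$. It follows that
$\F=\V=\{0\}$ and $\norm{x}\le c_\star\epsilon$. Cases 3--5 are proved in
Sections~\ref{sec:LP}--\ref{sec:SDP}.
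\end{proof}

\begin{corollary}\label{cor:erb}
Under the hypotheses of Theorem~\ref{thm:main}, in each case of
Lemma~\ref{lem:f}, every $x\in\EE$ satisfies
\[
\dist(x,\xset)\le\kappa f(\epsilon_+,x)+\gamma\norm{\A x-b}
+\kappa\norm{\proj{\V^\perp}(x_-)}+\gamma'\norm{\proj{\V}(x_-)},
\]
where
$\epsilon_+:=\ip{\sls}{x_+}=\optgap(x)-\ip{\ys}{\A x-b}-\ip{\sls}{x_-}$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:f} to $x_+$ in \eqref{eq:DU}. Then use
$\norm{x_+}\le\norm{x}$ in case 4 and $\opnorm{x_+}\le\opnorm{x}$ in case 5.
The formula for $\epsilon_+$ comes from \eqref{eq:sol}.
\end{proof}

\begin{remark}[Exponents and constants]
In cases 1--3, the corollary gives \eqref{ERB} on all of $\EE$ with $p=1$. In
cases 4 and 5, squaring it gives \eqref{ERB} with $p=2$ on any bounded set,
since the residuals are bounded there. Our $f$ equals that of \cite{DU20} in
cases 1--3 and is at most theirs in cases 4 and 5; see Table~\ref{tab}. So
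Corollary~\ref{cor:erb} implies \cite[Corollary~1]{DU20}.
\end{remark}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
 & SOCP & SDP\\
\hline
$f$ in \cite{DU20} & $\sqrt{2\sqrt2\,\norm{x}\epsilon/\norm{\sls}}$
 & $\epsilon/T+\sqrt{2\opnorm{x}\epsilon/T}$\\
$f$ here & $\sqrt{2\norm{x}\epsilon/\norm{\sls}}$
 & $\sqrt{2\opnorm{x}\epsilon/T}$\\
\hline
$c_1$ in \cite{DU20} & $2\sqrt2\,\kappa^2B/\norm{\sls}$ & $8\kappa^2B/T$\\
$c_1$ here & $2\kappa^2B/\norm{\sls}$ & $2\kappa^2B/T$\\
\hline
\end{tabular}
\caption{The function $f$, and the constant $c_1$ of \eqref{ERB} for feasible
$x$ with $\norm{x}\le B$ (SOCP) or $\opnorm{x}\le B$ (SDP). The SDP value of
$c_1$ in \cite{DU20} also requires $\epsilon\le2BT$.}
\label{tab}
\end{table}

\subsection{Linear programming (LP)}\label{sec:LP}

Let $I$ be the support of $\sls$. The face $\F$ consists of the nonnegative
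vectors that vanish on $I$, and $\proj{\V}$ sets the coordinates in $I$ to
zero. So for $x\ge0$ we have $\proj{\V}(x)\in\F$ and
\[
\norm{\proj{\V^\perp}(x)}\le\sum_{i\in I}x_i\le\epsilon/s_{\min>0}.
\]

\subsection{Second order cone programming (SOCP)}\label{sec:SOCP}

Here $\K=\K^*=\{x\in\reals^{n+1}\mid\norm{x_{1:n}}\le x_{n+1}\}$. Write
$\sls=\norm{\sls}(e,1)/\sqrt2$ with $\norm{e}=1$, and let
$q=(-e,1)/\sqrt2$, a unit vector in $\F$. For $x\in\K$, put
$\alpha=\ip{q}{x}\in[0,\norm{x}]$. Then
$\alpha+\epsilon/\norm{\sls}=\sqrt2\,x_{n+1}\ge\norm{x}$, and so
\[
\norm{x-\alpha q}^2=(\norm{x}+\alpha)(\norm{x}-\alpha)
\le2\norm{x}\epsilon/\norm{\sls}.
\]
Taking $\epsilon=0$ shows that $\F$ is the ray through $q$. Hence
$\proj{\V}(x)=\alpha q\in\F$ for every $x\in\K$, and the display is the
claimed bound.

\subsection{Semidefinite programming (SDP)}\label{sec:SDP}

We write $X$ and $S_\star$ for $x$ and $\sls$. Let $Q$ be the orthogonal
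projector onto the range of $S_\star$, and let $P=I-Q$. For $X\succeq0$ we
have $X-PXP=QX+PXQ$. The two summands are orthogonal, and
$\norm{PXQ}\le\norm{XQ}=\norm{QX}$. Since $X^2\preceq\opnorm{X}X$ and
$TQ\preceq S_\star$,
\[
\norm{X-PXP}^2\le2\norm{QX}^2=2\tr(QX^2)\le2\opnorm{X}\tr(QX)
\le2\opnorm{X}\epsilon/T.
\]
Taking $\epsilon=0$, and noting that $S_\star P=0$, shows that
$\F=\{X\succeq0\mid X=PXP\}$. Hence $\proj{\V}(X)=PXP\in\F$ for every
$X\succeq0$, and the display is the claimed bound.

\section{Discussion}\label{sec:disc}

We close by separating what is borrowed from what is simplified.

\paragraph{Origins of the argument.}
The statement of the theorem, the use of $\F$ and $\V$, and the splitting of
$x$ along $\V$ and $\V^\perp$ are taken from Ding and Udell \cite{DU20}.
Passing to $\F$ is a step of facial reduction \cite{BW81}, which Sturm
\cite{Stu00} connected to error bounds; see \cite{Lou21} for more general
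cones. Convex combination with an interior point is the standard tool behind
linear regularity and Slater-type error bounds \cite{GPR67,Rob75,BT03}, and
the ratio of an outer size to an inner radius is the constant in Robinson's
bound \cite{Rob75}. Renegar's radial projection \cite{Ren16} is a related
construction. Formula \eqref{eq:w} is an instance of this idea, and we claim
no new geometric principle.

\paragraph{What is simplified.}
The proof in \cite{DU20} leaves its main step to a linear regularity theorem,
and so do the later proofs of related bounds in \cite{LDZ24,DLY26}. That
theorem is quoted with unspecified positive constants, so it cannot give
$\gamma'=0$. Even with a proof of it written out, the route in \cite{DU20}
needs a second estimate and an argument by contradiction for unique
solutions, followed by the extension from $\V$ to $\EE$.

Here one point $w$ serves all these purposes, for two reasons. First, the
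identity $v-w=u+t(w-\xs)$ expresses the displacement through $w-\xs$, a
difference of two \emph{solutions}. The bound is therefore global at once.
Second, the point $z\in\F$ only certifies that $w\in\F$, and the path from
$x$ to $w$ does not pass through it. The error $\norm{v-z}$ therefore enters
only with the factor $R/r$, which vanishes when the solution is unique.

\paragraph{Explicit constants.}
In \cite{DU20}, the constants are explicit only when the solution is unique.
Nishijima, Li, and Louren\c{c}o \cite{NLL26} already give explicit bounds for
SDP without uniqueness, as part of a longer analysis that also covers the
failure of strict complementarity. Their moduli depend on the norm of the
point, like those of Remark~\ref{rmk:unbounded}. The constants of
Theorem~\ref{thm:main} do not depend on the point and apply to every closed
convex cone.

\paragraph{The three cones.}
Cases 1--3 of Lemma~\ref{lem:f} follow \cite{DU20}. The SOCP calculation
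starts from the same Pythagorean identity as theirs, and factors it instead
of expanding it. For SDP, both \cite{DU20} and \cite{DLY26} quote a lemma of
\cite{DYCTU21}. The trace inequality in Section~\ref{sec:SDP} replaces that
lemma and removes its term $\epsilon/T$.

\paragraph{Sensitivity of solution.}
The sensitivity bound \cite[Theorem~2]{DU20} is a separate result that takes
\eqref{ERB} as an input. We have not revisited its proof.

\end{document}
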